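# The Exact Worst-Case Profit Loss of a Shrinking 0-1 Knapsack

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Items of real weight at most $k$ are offered to two knapsacks with capacities $c_1>c_2\ge k$. Lien proved that the maximum-profit of the smaller knapsack is at least $(c_2-k)/c_1$ times that of the larger. We show that the best possible factor is

$$\min_{m\le a\le 2m-1}\ \frac{a}{\lceil (a+1)c_1/c_2\rceil-1},\qquad m=\lfloor c_2/k\rfloor ,$$

where $a$ is an integer. This factor always exceeds Lien's, and a set of identical items attains it. When the weights, the capacities and $k$ are required to be integers, we show that the best possible factor is

$$\min_{w\in\{1,\dots,k\}}\ \frac{\lfloor c_2/w\rfloor}{\lfloor c_2/w\rfloor+\lceil (c_1-c_2)/w\rceil},$$

provided that $c_2\ge 4k^8$ or that both $c_2$ and $c_1-c_2$ are at least $k^3$. The first result also improves the guarantees for a knapsack with preallocated items and for a multiple-knapsack heuristic.

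INDEX TERMS: Knapsack problem, sensitivity analysis, worst-case ratio, bounded weights, multiple-knapsack problem.

## 1. INTRODUCTION

This article determines how much profit a 0-1 knapsack can lose when its capacity is reduced. An instance $(c,I)$ consists of a capacity $c$ and a finite set $I$ of items, each with a profit $p_i\ge 0$ and a weight $w_i>0$. Its *maximum-profit* is

$$P^*(c,I)=\max\Big\{\sum_{i\in I}p_ix_i \ \Big|\ \sum_{i\in I}w_ix_i\le c,\ x_i\in\{0,1\}\Big\}.$$

Throughout, all weights are at most $k$. We compare two capacities $c_1>c_2\ge k$ and write $\Delta c=c_1-c_2$. (If $c_2<k$, the whole profit can be lost.) The main theorem of Lien [8, Theorem 1] states that

$$P^*(c_2,I)\ge \frac{c_2-k}{c_1}\,P^*(c_1,I)
\qquad\text{and}\qquad
P^*(c_2,I)+P^*(\Delta c+k,I)\ge P^*(c_1,I). \tag{1}$$

We replace these estimates by exact ones in the following settings.

**P1.** The weights are real. For all $c_1>c_2\ge k$, the best factor in the first inequality is

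$$\rho(c_1,c_2,k)=\min_{a\in\{m,\dots,2m-1\}}\ \frac{a}{\lceil (a+1)c_1/c_2\rceil-1},\qquad m=\lfloor c_2/k\rfloor \tag{2}$$

(Theorem 1). We also find the least capacity, as a function of $\Delta c$ and $k$, that can replace $\Delta c+k$ in the second inequality (Theorem 2).

**P2.** The weights, the capacities and $k$ are integers. The factor (2) still applies, and it is the best one that depends only on the proportions $c_1:c_2:k$. For a particular triple, divisibility may allow more. We find the exact factor for every $c_1$ when $c_2\ge4k^8$, and in some further ranges (Theorem 3).

**P3.** Some items are placed in the knapsack in advance, leaving a free capacity of at least $k$. For real weights we find the exact worst-case loss that this causes (Theorem 4).

As an example, let $c_1=20$, $c_2=15$ and $k=7$. Then (1) guarantees $2/5$ of the profit, while (2) guarantees $3/5$. Five identical items of weight 4 attain $3/5$, so the worst items need not be the heaviest ones allowed.

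The closest other work known to us concerns fair division. Hill [5] and Markakis and Psomas [9] give lower bounds on the lightest part in a best partition of a set into $n$ parts, in terms of its heaviest item. Li, Moulin, Sun and Zhou [7] give the exact upper bound on the heaviest part; see also Li, Li and Liu [6]. Equal or mostly equal items are the extremal examples there too.

Such partitions can be applied to an optimal solution for $c_1$. If each part fits into $c_2$, the best part keeps $1/n$ of the profit. If each part weighs at least $\Delta c$, discarding the worst part keeps $1-1/n$. Only factors of these two forms arise directly, so in the example this method gives at most $1/2$.

The best guarantee for one fixed weight vector against all profit vectors is closely related to the AnyPrice share for chores of Babaioff, Ezra and Feige [1]. Monaci and Pferschy [10] determine exact worst-case knapsack ratios for a different perturbation, in which a limited number of weights may deviate from their nominal values.

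Our proofs use some known devices. Removing a heaviest feasible subset is the step of the subset sum heuristic for bin packing [3]. We alternate it with the complementary step, in the manner of Euclid's algorithm. For integer weights we work modulo one weight, an idea that goes back to Gomory [4]. We also use the pigeonhole argument on partial sums that is standard in knapsack proximity proofs, such as that of [2].

Section 2 treats P1 and Section 3 treats P2. Section 4 treats P3 and a multiple-knapsack heuristic, and Section 5 states what remains open. The notation is as follows.

| Notation | Meaning |
|---|---|
| $W(S)$, $P(S)$ | the total weight and the total profit of a set $S$ |
| *overloaded instance* | an instance $(c,A)$ with $W(A)>c\ge 0$ |
| $d$ | its *overload*, $W(A)-c$ |
| *feasible set* | a subset of $A$ of weight at most $c$ |
| *removal* | a subset of $A$ of weight at least $d$, that is, the complement of a feasible set |

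## 2. TO SHRINK A KNAPSACK WITH REAL WEIGHTS

We compare an arbitrary instance with one made of $a+b$ identical items, of which $a$ can be kept and $b$ must be removed. A *pair* $(a,b)$ always consists of integers $a\ge0$ and $b\ge1$.

### Valid and Admissible Pairs

A pair is *valid* for an overloaded instance $(c,A)$ if, for every assignment of nonnegative profits, some feasible set has profit at least $\frac{a}{a+b}P(A)$. Equivalently, some removal has profit at most $\frac{b}{a+b}P(A)$. Validity depends only on $c$ and the weights. If $(a,b)$ is valid, so is every pair $(a',b')$ with $a'/b'\le a/b$.

A pair is *admissible* for $(c,d,k)$ if

$$c<(a+1)k \tag{3}$$

and

$$(b-1)c<(a+1)d. \tag{4}$$

An admissible pair stays admissible when $d$ or $k$ increases. The first lemma connects admissibility with formula (2).

**Lemma 1.1:**
The minimum of $a/(a+b)$ over the pairs admissible for $(c_2,\Delta c,k)$ exists and equals $\rho(c_1,c_2,k)$.

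**Proof:** Condition (3) says that $a\ge m$, and (4) says that $a+b\le\lceil(a+1)c_1/c_2\rceil-1$. It therefore suffices to show that pairs with $a\ge 2m$ can be ignored.

For such an admissible pair, put $a'=\lfloor a/2\rfloor$ and $b'=\lceil b/2\rceil$. Then $m\le a'<a$, $b'-1\le(b-1)/2$ and $a'+1\ge(a+1)/2$. So $(a',b')$ is admissible, and $a'/b'\le a/b$. Repeat this until the first entry is below $2m$. □

The next lemma builds valid pairs from those of a smaller instance.

**Lemma 1.2:**
Let $(c,A)$ have overload $d>0$, and let $B\subseteq A$.

(a) If $W(B)\le c<W(A-B)$ and $(a,b)$ is valid for $(c,A-B)$, then $(a,a+b)$ is valid for $(c,A)$.

(b) If $d\le W(B)\le c$ and $(a,b)$ is valid for $(c-W(B),A-B)$, then $(a+b,b)$ is valid for $(c,A)$.

**Proof:** Fix the profits.

(a) Let $z=P^*(c,A)$. Then $P(B)\le z$ and $aP(A-B)\le(a+b)z$. Hence $aP(A)\le(2a+b)z$.

(b) Let $z$ be the least profit of a removal of $(c,A)$. The smaller instance also has overload $d$, so its removals are removals of $(c,A)$. Thus $z\le P(B)$ and $(a+b)z\le bP(A-B)$. Hence $(a+2b)z\le bP(A)$. □

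If every feasible set leaves much of the capacity unused, feasibility is decided by counting items.

**Lemma 1.3:**
Let $(c,A)$ have overload $d>0$ and weights at most $k$. Suppose that a heaviest feasible set has weight $c-\sigma$ with $\sigma\ge k/2$. Then some valid pair is admissible for $(c,d,k)$.

**Proof:** Call an item *large* if its weight exceeds $\sigma$, and *small* otherwise. Two large weights differ by less than $k-\sigma\le\sigma$. Every feasible set weighs at most $c-\sigma$, so it stays feasible when a small item is added or when one large item is exchanged for another.

Let $a$ be the greatest number of large items in a feasible set. By repeating these two operations, we see that any $a$ large items together with all the small items are feasible. Since $A$ is infeasible, the number of large items is $a+b$ with $b\ge1$. Keeping the small items and the $a$ most profitable large ones shows that $(a,b)$ is valid.

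Let $w$ be the weight of the $b$-th heaviest large item. The $a+1$ lightest large items are infeasible, so $c<(a+1)w$. Their complement weighs less than $d$ and contains the other $b-1$ large items, so $(b-1)w<d$. These inequalities and $w\le k$ give (3) and (4). □

### Reduction to Identical Items

We now remove the assumption on $\sigma$. The two operations of Lemma 1.2, applied to a heaviest feasible set and to a lightest removal, preserve (4). The second operation may violate (3), and most of the proof deals with this possibility.

**Lemma 1.4:**
Every instance $(c,A)$ with $c\ge0$, overload $d>0$ and weights at most $k$ has a valid pair that is admissible for $(c,d,k)$.

**Proof:** We use induction on $|A|$. We may assume that $k$ is the largest weight in $A$ and, after scaling, that $k=1$. If $c<1$, the pair $(0,1)$ suffices.

Suppose that $c\ge1$. Let $F$ be a heaviest feasible set, so that $K=A-F$ is a lightest removal. Both sets are nonempty. Put

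$$\sigma=c-W(F)=W(K)-d .$$

By Lemma 1.3, we may assume that $\sigma<1/2$.

**Case 1:** $W(K)>c$.

The instance $(c,K)$ has overload $d'=d-W(F)>0$. By induction it has a valid pair $(a,b)$ that is admissible for $(c,d',1)$. By Lemma 1.2(a), the pair $(a,a+b)$ is valid for $(c,A)$, and it satisfies (3).

Apply the validity of $(a,b)$ with profits equal to weights. Since $F$ is a heaviest feasible set, $W(F)\ge aW(K)/(a+b)$. Condition (4) for $(c,d')$ can be written as $(a+1)W(K)>(a+b)c$. Therefore $(a+1)W(F)\ge ac$, and

$$(a+b-1)c=(b-1)c+ac<(a+1)d'+(a+1)W(F)=(a+1)d .$$

So $(a,a+b)$ is admissible.

**Case 2:** $W(K)\le c$.

(2.1) Put $c'=c-W(K)$. The instance $(c',F)$ has overload $d$. By induction it has a valid pair $(a,b)$ that is admissible for $(c',d,1)$. If $b\le d$, then $bc'\le dc'<(a+1)d$, so $(a,b+1)$ is also valid and admissible. We may therefore assume that $b>d$.

(2.2) Put $s=a+b$. By Lemma 1.2(b), the pair $(s,b)$ is valid for $(c,A)$.

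Apply the validity of $(a,b)$ with profits equal to weights. Since $K$ is a lightest removal, $W(K)\le bW(F)/s$. Condition (4) for $(c',d)$ can be written as $(b-1)W(F)<sd$. Therefore $(b-1)W(K)\le bd$, and

$$(b-1)c=(b-1)c'+(b-1)W(K)<(s+1)d .$$

If $c<s+1$, then $(s,b)$ is admissible and we are done. Assume from now on that $c\ge s+1$.

(2.3) Put $\beta=W(K)-b$ and $\tau=b-d$. Since $c=c'+b+\beta$ and $c'<a+1$, we have

$$\beta>0,\qquad \tau>0,\qquad \beta+\tau=\sigma<\tfrac12,\qquad s+1\le c<s+1+\beta. \tag{5}$$

Moreover $b\ge2$. Otherwise $d<1$, so an item of weight 1 is a removal, contrary to $W(K)>b=1$.

(2.4) Let $L=\lfloor s/b\rfloor\ge1$. The pair $(s+L,b+1)$ is valid, because $(s+L)/(b+1)\le s/b$. It satisfies (3) by (5). Condition (4) for this pair reads $bc<(s+L+1)(b-\tau)$, and by (5) this follows from

$$b\beta+(s+L+1)\tau\le Lb. \tag{6}$$

The left side of (6) is at most $(s+L+1)\sigma$. Hence (6) holds whenever $s+L+1\le2Lb$. This is true for $L\ge2$, since then $s+1\le(L+1)b$ and $L\le(L-1)b$. It is also true for $L=1$ and $s\le2b-2$.

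(2.5) It remains to treat the case where $L=1$, $s=2b-1$ and (6) fails. Then $b\beta+(2b+1)\tau>b$. Since $b(\beta+\tau)<b/2$, we obtain $\tau>b/(2b+2)\ge1/3$, and so $\beta<\tau$. Here $a=b-1$ and $c\ge 2b$, which gives

$$d=b-\tau<b-\beta\le c'<b .$$

Choose $K'\subseteq F$ minimal under inclusion subject to $W(K')\ge d$. Then $W(K')\ge W(K)>b>c'$, so $K'$ has at least $b+1$ items. Deleting any one of them leaves weight less than $d<c'$. Deleting the least profitable one shows that $(b,1)$ is valid for $(c',K')$.

Also $W(F-K')\le W(F)-d=c'$. By Lemma 1.2(a), the pair $(b,b+1)$ is valid for $(c',F)$. By Lemma 1.2(b), the pair $(2b+1,b+1)$ is valid for $(c,A)$.

This last pair satisfies (3), since $c<2b+\beta$. Further, $b\beta+(2b+2)\tau<b+1\le2b$, so

$$bc<b(2b+\beta)\le(2b+2)(b-\tau)=(2b+2)d ,$$

which is (4). □

We can now prove the main result.

**Theorem 1:**
Let $c_1>c_2\ge k>0$ be real numbers.

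(a) Every set $I$ of items with weights at most $k$ satisfies
$$P^*(c_2,I)\ge\rho(c_1,c_2,k)\,P^*(c_1,I).$$

(b) Equality holds for some nonempty set of identical items with profit 1 and real weight at most $k$.

**Proof:**

(a) Let $A$ be an optimal solution of $(c_1,I)$. If $W(A)\le c_2$, there is nothing to prove. Otherwise $(c_2,A)$ has an overload $d$ with $0<d\le\Delta c$. Lemma 1.4 gives a valid pair $(a,b)$ that is admissible for $(c_2,d,k)$, and hence for $(c_2,\Delta c,k)$. By Lemma 1.1,

$$P^*(c_2,I)\ge\frac{a}{a+b}P(A)\ge\rho(c_1,c_2,k)\,P^*(c_1,I).$$

(b) Let $(a,b)$ attain the minimum in Lemma 1.1. Take $a+b$ items of profit 1 and weight $w=\min\{k,\ c_1/(a+b)\}$. All of them fit into $c_1$. Conditions (3) and (4) give $(a+1)w>c_2$, so at most $a$ of them fit into $c_2$. □

If $c_1$, $c_2$ and $k$ are integers, the weight in (b) is rational, and a common scaling makes the example integral. Thus (2) is also the best factor for integer instances among those that depend only on $c_1:c_2:k$.

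The following corollary shows that the improvement over (1) is always strict.

**Corollary 1.1:**
For $c_1>c_2\ge k$ and $m=\lfloor c_2/k\rfloor$,

$$\frac{c_2-k}{c_1}<\frac{m}{m+1}\cdot\frac{c_2}{c_1}<\rho(c_1,c_2,k)<\frac{c_2}{c_1}.$$

**Proof:** The first inequality follows from $c_2<(m+1)k$. The others hold because the denominator in (2) lies strictly between $ac_1/c_2$ and $(a+1)c_1/c_2$. □

Our proof only deletes items from an optimal solution, so it covers more general models.

**Corollary 1.2:**
Theorem 1(a) remains true under either or both of the following changes.

(a) Solutions must belong to a given nonempty family that is closed under taking subsets, as in the multiple-choice knapsack problem with at most one item per group.

(b) The profit function is a maximum of finitely many nonnegative additive functions.

**Proof:** Let $A$ be optimal for $c_1$. Choose a nonnegative additive function that nowhere exceeds the profit function and equals it on $A$. Apply Theorem 1(a) to the item set $A$ with this function. The resulting subset of $A$ is an allowed solution. □

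### The Additive Bound

The second inequality of (1) can be made exact by a greedy argument.

**Theorem 2:**
Let $h=\lceil\Delta c/k\rceil$ and $G=\max\{hk,\ (1+1/h)\Delta c\}$, so that $G\le\Delta c+k$.

(a) If all weights are at most $k$, then $P^*(c_2,I)+P^*(G,I)\ge P^*(c_1,I)$.

(b) For real weights, no smaller capacity depending only on $\Delta c$ and $k$ has this property.

**Proof:**

(a) Let $A$ be optimal for $c_1$. If $W(A)<\Delta c$, then $A$ fits into $G$. Otherwise take items from $A$, heaviest first, until their weight reaches $\Delta c$. The rest of $A$ fits into $c_2$.

Suppose that $q$ items were taken. If $q\le h$, they weigh at most $hk$. If $q>h$, the first $q-1$ weigh less than $\Delta c$, so all $q$ weigh less than $q\Delta c/(q-1)\le(1+1/h)\Delta c$. In both cases they fit into $G$.

(b) Let $0\le G'<G$. Either $w=k$ or some $w$ slightly below $\Delta c/h$ satisfies $w\lceil\Delta c/w\rceil>G'$. Take a large number $N$ of items of weight $w$ and profit 1, and put $c_1=Nw$ and $c_2=c_1-\Delta c$. The two maximum-profits differ by $\lceil\Delta c/w\rceil$, which exceeds $P^*(G',I)$. □

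## 3. TO SHRINK A KNAPSACK WITH INTEGER WEIGHTS

In this section the weights, the capacities and $k$ are positive integers. Write $c=c_2$ and $d=\Delta c$. For $v=1,\dots,k$, define

$$a_v=\lfloor c/v\rfloor,\qquad b_v=\lceil d/v\rceil,\qquad g_v=vb_v,\qquad g=\max_{1\le v\le k} g_v .$$

Note that $\max\{d,k\}\le g<d+k$ and $|a_v+b_v-c_1/v|<1$.

We look for a valid pair of the form $(a_v,b_v)$. The first lemma finds one when $c$ and $d$ are both large.

**Lemma 3.1:**
If $W(A)=c_1$ and $c,d\ge k^3$, then some pair $(a_w,b_w)$ with $1\le w\le k$ is valid for $(c,A)$.

**Proof:** Choose a weight $w$ whose $U$ items have total weight $Uw\ge c_1/k$. Write $a=a_w$, $b=b_w$, $N=a+b$ and $\theta=a/N$. Since $N<c_1/w+1\le kU+1$, we have $N\le kU$. Since $a,b\ge k^2$, it follows that

$$\theta U\ge k\qquad\text{and}\qquad(1-\theta)U\ge k. \tag{7}$$

*Step 1.* Among any $w$ items, some nonempty subset has weight divisible by $w$. Hence the items of weight other than $w$ can be split into groups and a remainder $R$ as follows. Each group has at most $w$ items and weight divisible by $w$. The set $R$ has fewer than $w$ items and may be empty.

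Give each item of weight $w$ the *size* 1, and each group $X$ the size $W(X)/w\le k$. Give $R$ the size $N-(c_1-W(R))/w$. This is an integer that differs from $W(R)/w$ by less than 1, so it lies in $[0,k]$. The sizes sum to $N$.

Every selection of these parts with total size $a$ is feasible. If it omits $R$, its weight is $aw\le c$. If it includes $R$, its complement has weight $bw\ge d$.

*Step 2.* Fix the profits. Call the groups and $R$ *blocks*; their total size is $V=N-U$. Order them by nonincreasing profit per unit of size, placing $R$ first if its size is zero. The fractional greedy selection of size $\theta V$ earns at least the fraction $\theta$ of their profit.

That selection is a convex combination of at most two consecutive prefixes. So there is a random prefix with the same expected profit whose size $Z$ satisfies $E[Z]=\theta V$ and $|Z-\theta V|\le k$.

By (7), the integer $a-Z=\theta U+(\theta V-Z)$ lies in $[0,U]$, and its mean is $\theta U$. Add that many items of weight $w$, chosen uniformly at random. The selection has size $a$ and expected profit at least $\theta P(A)$. Hence some feasible set has at least this profit. □

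When $d$ is small, a group from Step 1 may be much heavier than a removal needs to be. The next lemma supplies lighter groups.

**Lemma 3.2:**
Suppose that $g_w=g$. Let $Y$ be a set of items with weights in $\{1,\dots,k\}$ and $W(Y)\ge d$. Then there are a nonempty $X\subseteq Y$ and an integer $t\ge0$ such that

$$d\le W(X)+tw\le g .$$

**Proof:** Put $\tau=g-d$ and $y=w-\tau$, so that $1\le y\le w$.

*Step 1.* Every integer $H$ with $Hk\ge d$ satisfies

$$d\le H(\tau+H+1). \tag{8}$$

To see this, let $v=\lceil d/H\rceil-1<k$, so that $Hv<d\le H(v+1)$. If $v\ge1$, then $g\ge g_v\ge(H+1)v\ge d-H+v$. Thus $v\le\tau+H$, which also holds if $v=0$. This gives (8).

*Step 2.* Suppose that the lemma fails. Then:

(∗) Every nonempty $X\subseteq Y$ with $W(X)\le g$ has $W(X)\bmod w\in\{1,\dots,y-1\}$.

Indeed, $w$ divides $g$, and a weight with any other residue can be raised into $[d,g]$ by adding a nonnegative multiple of $w$.

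Order $Y$ arbitrarily, and let $0=z_0<z_1<\cdots$ be the partial sums of its weights. Let $j$ be the last index with $z_j\le g$. Then $z_j<d$, so $z_{j+1}$ exists and exceeds $g$. By (∗), the residues of $z_1,\dots,z_j$ lie in $\{1,\dots,y-1\}$ and are distinct. Hence $j+1\le y$. If $u$ is the largest weight in $Y$, we conclude that

$$g<yu. \tag{9}$$

Since $u\le k\le g$, statement (∗) also shows that $u\ne w$.

*Case 1:* $u>w$. Put $H=b_u$. Then $Hu\le g<yu$, so $H\le y-1$. By (8), $d\le H(\tau+y)=Hw$. Therefore $g=g_w\le Hw<Hu\le g$, a contradiction.

*Case 2:* $u<w$. By (∗), $u\le y-1$ and no partial sum lies in $[y,w]$. The partial sums must step over this interval, so $u\ge w-y+2=\tau+2$. Thus $\tau\le y-3$.

Put $H=g/w$. By (9), $Hw<y(y-1)\le w(y-1)$, so $1\le H\le y-2$. Substituting $d=H(y+\tau)-\tau$ in (8) gives

$$H(y-1-H)\le\tau\le y-3 .$$

But two positive integers with sum $y-1$ have product at least $y-2$. This is again a contradiction. □

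**Lemma 3.3:**
If $W(A)=c_1\ge k^2(d+k)^2$, then some pair $(a_v,b_v)$ with $1\le v\le k$ is valid for $(c,A)$.

**Proof:** Choose a weight $w$ whose $U$ items satisfy

$$Uw\ge c_1/k\ge k(d+1)g. \tag{10}$$

For each $v\ne w$, set aside as many disjoint groups of $b_v$ items of weight $v$ as possible. Each group is a removal of weight at most $g$. Let $Y$ be the set of remaining items of weight other than $w$. Then $|Y|\le W(Y)<kd$.

Fix the profits. If some removal has profit zero, every pair meets its requirement for these profits. Otherwise scale so that the least profit of a removal is 1. We must show that $b_vP(A)\ge a_v+b_v$ for a $v$ that does not depend on the profits.

By (10), $U\ge b_w$. Any $b_w$ items of weight $w$ form a removal, so the mean profit $\pi$ of the items of weight $w$ is at least $1/b_w$.

*Case 1:* $g_w<g$. Then $1/g_w\ge1/g+1/g^2$. Counting the items of weight $w$ and the groups, and using (10), we get

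$$P(A)\ge\frac{Uw}{g_w}+\frac{c_1-Uw-kd}{g}\ge\frac{c_1-kd}{g}+\frac{Uw}{g^2}\ge\frac{c_1+k}{g}.$$

For any $v$ with $g_v=g$, this gives $b_vP(A)\ge(c_1+k)/v\ge a_v+b_v$.

*Case 2:* $g_w=g$. We take $v=w$ and write $b=b_w$. Put $t_X=0$ for each group $X$ already set aside. Use Lemma 3.2 repeatedly to extract further groups $X$ from $Y$, with associated integers $t_X$, until the remainder $R$ has weight less than $d$. Every group satisfies $(b-t_X)w\ge W(X)$. Put $t_R=\lceil(d-W(R))/w\rceil\le b$.

Let $\mathcal X$ consist of all the groups and $R$, which may be empty. At most $|Y|+1\le kd$ of the numbers $t_X$, $X\in\mathcal X$, are nonzero. By (10), their sum $T$ satisfies $T\le kdb\le U$.

Each $X\in\mathcal X$ becomes a removal when any $t_X$ items of weight $w$ are added to it. Averaging over these items gives $P(X)\ge1-t_X\pi$. Therefore

$$P(A)\ge|\mathcal X|+(U-T)\pi\ge|\mathcal X|+\frac{U-T}{b}.$$

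So $bP(A)$ is at least the integer $U+\sum_{X\in\mathcal X}(b-t_X)$, and

$$U+\sum_{X\in\mathcal X}(b-t_X)\ \ge\ \frac{c_1-W(R)}{w}+b-t_R\ >\ \frac{c}{w}+b-1 .$$

This integer is therefore at least $a_w+b$. □

**Theorem 3:**
Let $c_1>c_2\ge k$ be positive integers, and put

$$\rho_{\mathbb Z}=\min_{w\in\{1,\dots,k\}}\frac{\lfloor c_2/w\rfloor}{\lfloor c_2/w\rfloor+\lceil\Delta c/w\rceil}.$$

(a) Suppose that $\min\{c_2,\Delta c\}\ge k^3$ or that $c_1\ge k^2(\Delta c+k)^2$. One of these holds whenever $c_2\ge4k^8$. Then every set $I$ of items with weights in $\{1,\dots,k\}$ satisfies
$$P^*(c_2,I)\ge\rho_{\mathbb Z}\,P^*(c_1,I).$$

(b) Whether or not these conditions hold, some nonempty set $I$ with weights in $\{1,\dots,k\}$ and unit profits satisfies $P^*(c_2,I)\le\rho_{\mathbb Z}\,P^*(c_1,I)$.

**Proof:**

(a) Let $A$ be optimal for $c_1$. Add dummy items of weight 1 and profit 0 until $W(A)=c_1$. By Lemma 3.1 or Lemma 3.3, some subset of weight at most $c_2$ has profit at least $\rho_{\mathbb Z}P(A)$. Discarding the dummy items proves the inequality.

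If $c_2\ge4k^8$, then either $\Delta c\ge k^3$ and the first condition holds, or $k^2(\Delta c+k)^2\le4k^8\le c_1$ and the second holds.

(b) Let $w$ attain the minimum. Take $a_w+b_w-1$ items of weight $w$ and one item of weight $c_2+1-a_ww$, which lies in $\{1,\dots,w\}$. Their total weight is $c_2+1+(b_w-1)w\le c_1$. Any $a_w+1$ of them weigh at least $c_2+1$. □

Lien [8, Theorem 1(c)] observed that the factor $c_2/c_1$ is approximately valid for large capacities. We can now say when it is exactly valid.

**Corollary 3.1:**
Under the conditions of Theorem 3(a), the inequality $P^*(c_2,I)\ge(c_2/c_1)P^*(c_1,I)$ holds for all $I$ with weights in $\{1,\dots,k\}$ if and only if $c_1$ and $c_2$ are multiples of $\operatorname{lcm}(1,\dots,k)$.

**Proof:** We have $a_w/b_w\le c_2/\Delta c$, with equality exactly when $w$ divides both $c_2$ and $\Delta c$. Apply Theorem 3. □

## 4. PERFORMANCE GUARANTEES WITH PREALLOCATED ITEMS

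Lien [8, Theorem 2] showed that forcing a set $Q$ into a knapsack of capacity $c$ preserves the fraction $1-(W(Q)+k)/c$ of the maximum-profit. Theorem 1 yields the exact fraction.

**Theorem 4:**
Let all weights in $I$ be at most $k$, and let $Q\subseteq I$ satisfy $0<W(Q)\le c-k$. Then

$$P(Q)+P^*(c-W(Q),I-Q)\ \ge\ \rho(c,\ c-W(Q),\ k)\,P^*(c,I).$$

For real weights and nonnegative profits, the factor is best possible for all such values of $c$, $W(Q)$ and $k$.

**Proof:** Splitting an optimal solution of $(c-W(Q),I)$ into its parts inside and outside $Q$ gives

$$P(Q)+P^*(c-W(Q),I-Q)\ge P^*(c-W(Q),I). \tag{11}$$

Now apply Theorem 1(a). For equality, take the items of Theorem 1(b) and add a set $Q$ of the required total weight, made of items of profit zero and weight at most $k$. □

The application in [8] is a multiple-knapsack problem with $n$ categories of items, weights at most $k$, and $M$ knapsacks of capacities $C_1,\dots,C_M$. A knapsack may hold at most one item of each category, and every category must be placed somewhere. Profits may depend on the knapsack.

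With $q=\lceil n/M\rceil$, Lien's algorithm MK-HEUR has two steps.

1. Place one item of every category, using at most $qk$ of the capacity of each knapsack.
2. Fill the remaining capacity of each knapsack optimally.

**Corollary 4.1:**
If $C_\ell\ge(q+1)k$ for every $\ell$, then MK-HEUR earns at least the fraction

$$\min_{\ell}\ \rho(C_\ell,\ C_\ell-qk,\ k)$$

of the optimal profit.

**Proof:** Let $I_\ell$ contain one item of each category, with its profit in knapsack $\ell$. By (11) and Theorem 1(a), that knapsack earns at least

$$P^*(C_\ell-qk,I_\ell)\ge\rho(C_\ell,C_\ell-qk,k)\,P^*(C_\ell,I_\ell).$$

The optimal profit is at most $\sum_\ell P^*(C_\ell,I_\ell)$. □

By Corollary 1.1, each of these factors is strictly larger than the factor $1-(q+1)k/C_\ell$ used in [8, Theorem 4].

## 5. CONCLUDING REMARKS

For real weights at most $k$ and capacities $c_1>c_2\ge k$, no instance loses a larger share of its profit than the worst set of identical items does. This gives the exact factor (2), which also holds under side constraints closed under taking subsets.

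For integer weights, in the ranges of Theorem 3(a), a worst instance consists of identical items and at most one lighter item. For each fixed $k$, these ranges include every $c_1$ for all but finitely many $c_2$.

For the remaining integer triples we have proved only that the best factor lies between $\rho(c_1,c_2,k)$ and $\rho_{\mathbb Z}$. We leave open whether it always equals $\rho_{\mathbb Z}$.
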